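# SHORT PROOFS OF MANIFOLD CONVERGENCE AND CALIBRATION FOR SCORE-BASED OUTLIER GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pretrained diffusion model can be steered toward outliers by damping its score with a tilting parameter $\lambda$. Anonymous (2027) support this method with two guarantees: the sampler approaches the data manifold at rate $\sigma_t^{1-\lambda}$ in the noise level $\sigma_t$, and $\lambda$ calibrates the Wasserstein shift of the tilted log-likelihood distribution. We give short, self-contained proofs of both at full strength. Our main contribution is a proof of manifold convergence from one scalar inequality. It needs no explicit solution of an ODE, no variation of constants, and no singular integral. It also shows that the trajectory has a limit, and it applies unchanged to state-dependent controllers. For calibration, one coupling gives both the stochastic ordering and the Wasserstein distance directly from their definitions.

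## 1 INTRODUCTION

Synthetic outliers are useful for stress testing when their rarity can be adjusted and they still resemble data. Anonymous (2027), which we call the *source paper*, obtain such samples by exponentially tilting the distribution of log-likelihood values and rescaling the diffusion score accordingly. Their Theorem 2 quantifies rarity. Their Theorem 4, which has the longest proof in that paper, shows that the modified sampler still reaches the data manifold.

The existing proof of manifold convergence solves the equation for the residual between the sample and its denoised estimate. It finds a fundamental solution in closed form, determines its behaviour at the singular endpoint, applies variation of constants, and bounds an improper integral. In this paper, we show that these four steps can be dropped.

The idea is to add to the rescaled residual a multiple of the accumulated noise schedule $B_t$. The added term absorbs the motion of the denoised estimate and also covers the gap between the scaled and unscaled manifold. The resulting scalar $h_t$ bounds every quantity in the theorem and satisfies

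$$\dot h_t\ \ge\ \frac{1-\lambda}{2}\,\frac{\dot B_t}{B_t}\,h_t .$$

Thus $h_t/B_t^{(1-\lambda)/2}$ cannot increase as sampling runs backward in time, which is the desired rate.

We also reprove the calibration theorem, together with the stochastic ordering on which it rests. None of our proofs uses a lemma or theorem of the source paper.

## 2 Related Work

Likelihood reweighting and the associated score correction are due to Mukherjee et al. (2026). The ordering, calibration, and convergence statements reproved here come from the source paper. Its Appendix B.3 contains the only earlier proof of the convergence statement that we know. Like that proof, ours begins by differentiating a Tweedie residual.

Attraction to the data support has been studied under other hypotheses. Permenter & Yuan (2023) treat denoising as approximate projection. Wan et al. (2025) obtain attraction and power-law rates for the uncontrolled flow from angle conditions on the denoiser, and are closest in spirit to our argument. Cao et al. (2026) study guided samplers, and Alieva et al. (2026) construct a density-based Lyapunov function for stochastic samplers with relative score error. Dividing the state by the signal amplitude is standard (Song et al., 2021; Karras et al., 2022), and turning a differential inequality into a monotone quantity is the classical Grönwall argument. Our contribution is the choice of $h_t$.

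The calibration theorem has classical ingredients. A monotone likelihood ratio implies stochastic order (Shaked & Shanthikumar, 2007), and derivatives of a log-partition function are cumulants (Brown, 1986). Ley et al. (2017) compute Wasserstein distances for exponential families and tilted densities by Stein's method. Our coupling is the swap move of parallel tempering (Geyer, 1991). The symmetry behind it also underlies the bivariate characterization of likelihood ratio order (Shanthikumar & Yao, 1991).

## 3 Background

### 3.1 Diffusion Notation

Let $b$ be a positive, integrable noise schedule on $[0,T]$, and set

$$B_t=\int_0^t b(s)\,ds,\qquad m_t=e^{-B_t},\qquad \sigma_t^2=1-m_t^2 .$$

We use only the following facts about these functions:

$$\dot m_t=-b(t)m_t,\qquad 0\le 1-m_t\le B_t,\qquad \sigma_t^2\le 2B_t,\qquad \sigma_t^2\sim 2B_t\ \text{ as } t\downarrow0. \tag{1}$$

For $t>0$, let $p_t$ be the density of $m_tX+\sigma_tN$, where $X\sim p_{\rm data}$ and $N\sim\mathcal N(0,I)$ are independent. Solutions of ODEs are locally absolutely continuous on $(0,T]$, and relations between time derivatives are understood almost everywhere.

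### 3.2 Comparing Distributions

For probability measures on $\mathbb R$, the relation $\nu\le_{\rm st}\mu$ means that $\nu([u,\infty))\le\mu([u,\infty))$ for all $u$. The distance $W_1(\mu,\nu)$ is the infimum of $\mathbb E|U-V|$ over all couplings of $U\sim\mu$ and $V\sim\nu$.

## 4 Calibrating the Exponential Tilt

Let $L_0$ be a probability measure on $\mathbb R$. In the application, it is the law of the log-likelihood of a data sample.

**Assumption 1** *The measure $L_0$ has a finite mean, and for some $\lambda_{\max}>0$,*

$$Z(\lambda):=\int e^{-\lambda u}L_0(du)<\infty\qquad\text{for all }\lambda\in[0,\lambda_{\max}).$$

**Definition 1 (Tilt and outlier strength)** *For $\lambda\in[0,\lambda_{\max})$, put*

$$L_0^\lambda(du)=\frac{e^{-\lambda u}}{Z(\lambda)}L_0(du),\qquad U_\lambda\sim L_0^\lambda,\qquad \rho(\lambda)=W_1(L_0,L_0^\lambda).$$

The source paper leaves the finite mean implicit. It is necessary: $U_\lambda$ is integrable for every $\lambda\in(0,\lambda_{\max})$, so a non-integrable $U_0$ would make $\rho$ infinite on that whole interval.

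**Theorem 1 (Ordering; contains Theorem 1 of the source paper)** *Under Assumption 1, for every $\lambda\in[0,\lambda_{\max})$,*

$$L_0^\lambda\le_{\rm st}L_0\qquad\text{and}\qquad\rho(\lambda)=\mathbb EU_0-\mathbb EU_\lambda .$$

**Theorem 2 (Calibration; Theorem 2 of the source paper)** *Under Assumption 1, the following hold on $[0,\lambda_{\max})$.*

1. *$\rho'(\lambda)=\operatorname{Var}(U_\lambda)$. Unless $L_0$ is a point mass, this is positive and $\rho$ is strictly increasing.*
2. *If the third moments are finite, then $\rho''(\lambda)=-\mathbb E(U_\lambda-\mathbb EU_\lambda)^3$.*
3. *If these third central moments are also all nonpositive, then $\rho$ is convex and $\rho(\lambda)\ge\lambda\operatorname{Var}(U_0)$. For non-degenerate $L_0$, it follows that $\rho(\lambda)\ge\rho_\star$ whenever $\rho_\star/\operatorname{Var}(U_0)\le\lambda<\lambda_{\max}$.*

Derivatives at $0$ are one-sided, and $\rho'(0)=+\infty$ is allowed. The proofs are in Appendices B.1 and B.2.

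## 5 Manifold Convergence of the Tilted Sampler

### 5.1 The Controlled Dynamics

Fix $\lambda\in[0,1)$. The sampler of the source paper runs the equation

$$\dot{\mathbf x}_t=-b(t)\big[\mathbf x_t+\kappa_t\nabla\log p_t(\mathbf x_t)\big],\qquad \kappa_t=1-\lambda m_t, \tag{2}$$

backward from $T$ toward $0$.

**Definition 2 (Tweedie estimate and residual)** *Along a solution of (2), put*

$$\mathbf q_t=\frac{\mathbf x_t+\sigma_t^2\nabla\log p_t(\mathbf x_t)}{m_t},\qquad \mathbf r_t=\mathbf x_t-m_t\mathbf q_t=-\sigma_t^2\nabla\log p_t(\mathbf x_t). \tag{3}$$

**Assumption 2** *The path $\mathbf q_t$ lies in a compact set $\mathcal M\subset\mathbb R^n$, is locally absolutely continuous, and satisfies $\|\dot{\mathbf q}_t\|\le Cb(t)$ for a constant $C\ge0$.*

The hypotheses of the source paper, where $\mathbf q_t$ is written $\mathbf x_{0|t}$, imply this assumption. That paper imposes the velocity bound at every time, and an everywhere differentiable path with integrable derivative is absolutely continuous. It also asks that $\mathcal M$ be a submanifold and that the Tweedie map be a $C^1$ retraction, which we do not need.

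### 5.2 A Monotone Quantity

Let $R=\max_{\mathbf z\in\mathcal M}\|\mathbf z\|$, and define

$$h_t=\Big\|\frac{\mathbf x_t}{m_t}-\mathbf q_t\Big\|+(2C+R)\,B_t . \tag{4}$$

**Theorem 3 (Manifold convergence; contains Theorem 4 of the source paper)** *Under Assumption 2, for every $t\in(0,T]$,*

$$\max\big\{\|\mathbf r_t\|,\ \operatorname{dist}(\mathbf x_t,\mathcal M)\big\}\ \le\ h_t\ \le\ h_T\Big(\frac{B_t}{B_T}\Big)^{(1-\lambda)/2}. \tag{5}$$

*In particular, as $t\downarrow0$, the residual and the distance are both $O\big(B_t^{(1-\lambda)/2}\big)=O(\sigma_t^{1-\lambda})$ and tend to zero. Moreover, $\mathbf x_t$ converges to a point $\mathbf q_0\in\mathcal M$, with $\|\mathbf x_t-\mathbf q_0\|\le h_t$.*

The proof is in Appendix B.3. The source paper draws the last conclusion, that the limit lies in $\mathcal M$, on the condition that a limit exists.

**Remark 1** *The proof uses the controller only through $\kappa_t\ge1-\lambda$. It therefore covers every likelihood controller $\kappa_t=1+c_t(\log p_t(\mathbf x_t))$ of Mukherjee et al. (2026) with $c_t\ge-\lambda$. The score may also be replaced by any learned vector field, used in both (2) and (3). Assumption 2 remains a hypothesis in each case, as it is in the source paper.*

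**Remark 2** *The exponent is optimal. For data concentrated at the origin, $\mathbf q_t=0$, and any solution with $\mathbf x_T\ne0$ satisfies*

$$\frac{d}{dB_t}\log\frac{\|\mathbf x_t\|}{m_t}=\frac{1-\lambda e^{-B_t}}{1-e^{-2B_t}}=\frac{1-\lambda}{2B_t}+O(1).$$

*Hence $\|\mathbf x_t\|=\Theta\big(B_t^{(1-\lambda)/2}\big)$. The same computation shows that convergence to $\mathcal M$ can fail at $\lambda=1$.*

## 6 Comparison of Proofs

**Manifold convergence.** Table 1 lists the steps of the earlier proof and what becomes of each.

Table 1: The two proofs of manifold convergence. Equation numbers on the left are those of the source paper.

| Source paper, Appendix B.3 | This paper, Appendix B.3 |
|---|---|
| Differentiate the residual, (22)–(23) | One line, (6) |
| Integrate the coefficient using $\log$ and $\operatorname{arctanh}$, (24)–(26) | Not needed |
| Find two-sided asymptotics of the fundamental solution, (27) | Not needed |
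| Apply variation of constants, (28) | Not needed |
| Change variables and bound the improper integral in (29) | Replaced by the pointwise inequality (7) |
| Compare two decay rates to pass from residual to distance | Both are at most $h_t$ |

The exact solution retains finer information about constants when $B_T$ is large. The theorem of the source paper asserts only the order of decay, and (5) recovers that order in full.

**Calibration.** The source paper combines a correlation inequality, the quantile formula for $W_1$ (cited without proof), and a covariance lemma applied to two moments. One coupling replaces the first two. Centring the variable makes the cross terms vanish in the remaining calculation, which is the usual cumulant computation. The saving here is more modest, and consists mainly in needing no result from optimal transport.

## 7 Conclusion

Manifold convergence of the tilted sampler follows from the monotonicity of $h_t/B_t^{(1-\lambda)/2}$, which requires only a lower bound on the score multiplier and a speed limit on the denoised estimate. Calibration follows from one swap and two derivatives. As in the source paper, calibration concerns the tilted target measure, while convergence concerns the sampler. We make no claim that the sampler's output has the target law.

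## A LLM USAGE

This paper, including its proofs, was written by a language model.

## B PROOFS

### B.1 Ordering and Distance from One Swap

**Proof of Theorem 1:** Take independent $U\sim L_0$, $V\sim L_0^\lambda$, and $\xi\sim\mathrm{Exp}(1)$, and let $A=\{\xi\ge\lambda(U-V)\}$. Given $U=u$ and $V=v$, this event has probability $e^{-\lambda(u-v)_+}$. Therefore

$$\mathbb P(A,\ U\in du,\ V\in dv)=\frac{e^{-\lambda\max(u,v)}}{Z(\lambda)}\,L_0(du)\,L_0(dv),$$

which is symmetric in $u$ and $v$. Put $W=U$ on $A$ and $W=V$ off $A$. By the symmetry, $W$ has the law of $V$. Since $V<U$ off $A$, we have $W\le U$, which proves the ordering.

The coupling $(U,W)$ costs $\mathbb E|U-W|=\mathbb EU_0-\mathbb EU_\lambda$. Every coupling costs at least the difference of the means, so this cost equals $\rho(\lambda)$. ■

### B.2 Derivatives of the Outlier Strength

**Proof of Theorem 2:** Fix $\lambda$, and put $Y=U_\lambda-\mathbb EU_\lambda$ and $G(\delta)=\mathbb Ee^{-\delta Y}$. Tilting $L_0^\lambda$ by $\delta$ gives $L_0^{\lambda+\delta}$, so Theorem 1 yields

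$$\rho(\lambda+\delta)-\rho(\lambda)=-\frac{\mathbb E[Ye^{-\delta Y}]}{\mathbb E e^{-\delta Y}}=\frac{G'(\delta)}{G(\delta)} .$$

Because $G(0)=1$ and $G'(0)=0$, differentiating once and twice at $\delta=0$ gives

$$\rho'(\lambda)=G''(0)=\mathbb EY^2,\qquad \rho''(\lambda)=G'''(0)=-\mathbb EY^3 .$$

Tilting preserves null sets, so $\mathbb EY^2>0$ unless $L_0$ is a point mass. This gives parts 1 and 2. In part 3 we have $\rho''\ge0$, so $\rho$ is convex and $\rho(\lambda)\ge\rho(0)+\lambda\rho'(0)=\lambda\operatorname{Var}(U_0)$.

It remains to justify differentiation under the expectation. For $\lambda>0$, it is valid to all orders because $G$ is finite on a neighbourhood of $0$. For $\lambda=0$, fix $\delta_0\in(0,\lambda_{\max})$. If $\mathbb E|Y|^k<\infty$, the integrable bound $|Y|^k(1+e^{-\delta_0Y})$ justifies $k$ continuous derivatives on $[0,\delta_0]$. The case $k=1$ always applies, so $\rho$ is continuous at $0$. Finally, if $\mathbb EY^2=\infty$, then

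$$G'(\delta)/\delta=\mathbb E\big[Y(1-e^{-\delta Y})/\delta\big]\longrightarrow\infty\qquad(\delta\downarrow0)$$

by Fatou's lemma, the integrand being nonnegative. Thus $\rho'(0)=\operatorname{Var}(U_0)$ in this case too. ■

### B.3 Manifold Convergence from One Inequality

**Proof of Theorem 3:** Write $\alpha=1-\lambda\in(0,1]$, $b=b(t)$, and $\mathbf e_t=\mathbf x_t/m_t-\mathbf q_t=\mathbf r_t/m_t$. By (1), (2), and (3),

$$\dot{\mathbf e}_t=\frac{\dot{\mathbf x}_t+b\,\mathbf x_t}{m_t}-\dot{\mathbf q}_t=\frac{\kappa_t b}{\sigma_t^2}\,\mathbf e_t-\dot{\mathbf q}_t . \tag{6}$$

Take the inner product with $\mathbf e_t/\|\mathbf e_t\|$, and use $\kappa_t\ge\alpha$, $\sigma_t^2\le2B_t$, and $\|\dot{\mathbf q}_t\|\le Cb$:

$$\frac{d}{dt}\|\mathbf e_t\|\ \ge\ \frac{\alpha b}{2B_t}\|\mathbf e_t\|-Cb .$$

This also holds at almost every time with $\mathbf e_t=0$, since the locally absolutely continuous function $\|\mathbf e_t\|$ has a minimum there. Adding $(2C+R)b$ to both sides, and using $C+R\ge\alpha(2C+R)/2$, we get

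$$\dot h_t\ \ge\ \frac{\alpha b}{2B_t}\|\mathbf e_t\|+(C+R)\,b\ \ge\ \frac{\alpha b}{2B_t}\,h_t . \tag{7}$$

Since $\dot B_t=b$, the function $h_t/B_t^{\alpha/2}$ is nondecreasing on $(0,T]$. This is the right inequality in (5). The left one holds because $\mathbf q_t\in\mathcal M$ and

$$\|\mathbf r_t\|=m_t\|\mathbf e_t\|\le h_t,\qquad \|\mathbf x_t-\mathbf q_t\|=\|m_t\mathbf e_t-(1-m_t)\mathbf q_t\|\le\|\mathbf e_t\|+RB_t\le h_t .$$

With $\sigma_t^2\sim2B_t$, this proves Theorem 4 of the source paper.

For the additional assertion, the velocity bound gives $\|\mathbf q_t-\mathbf q_s\|\le C|B_t-B_s|$. Hence $\mathbf q_t$ has a limit $\mathbf q_0\in\mathcal M$ as $t\downarrow0$, and $\|\mathbf x_t-\mathbf q_0\|\le\|\mathbf e_t\|+(R+C)B_t\le h_t$. ■
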